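\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\etal}{\textit{et al.}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\Hn}{\mathcal{H}_n}
\newcommand{\hb}{\bar h}
\newcommand{\Cloc}{\mathcal{C}_n^{\mathrm{loc}}}
\newcommand{\Ccom}{\mathcal{C}_n^{\mathrm{com}}}
\newcommand{\dirac}{\boldsymbol{\delta}}
\newcommand{\dy}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{How local can a pointwise oracle inequality be?\\
Sharp bounds for a component density in a two-class mixture model}
\author{Claude}
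\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixture of the uniform density and of an unknown density, which is bounded, continuous and vanishes near $1$, is considered. The oracle inequality of Chagny, Channarond, Hoang and Roche for the unknown density at a point measures the bias of each kernel estimator in sup-norm, on a neighbourhood whose radius is twice the largest bandwidth. We determine how far this neighbourhood can be reduced, at an interior point, for bounded kernels with support $[-1,1]$ and bandwidths between $n^{-1/2}$ and $1/\log n$. Its radius can be halved, and no smaller fixed fraction of it is admissible. If the bias at bandwidth $h$ is measured within distance $Rh$, with $R$ fixed, no estimator satisfies the inequality with a bounded factor, whatever the kernel. If the $s$-th derivative of the kernel is a finite measure with atoms at $\pm1$, the best factor has exact order $(n/\log n)^{1/(2s\lceil R\rceil+1)}/\log n$, and a bounded factor is recovered at the sharp threshold $R\sim\log n/(4s\log\log n)$. With suitable Gevrey kernels and fixed $R>0$, the factor is at most an arbitrarily small power of $\log n$.
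\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X_1,\dots,X_n$ be independent and identically distributed (\textit{i.i.d.}) variables with density
\begin{equation}\label{model}
g(x)=\theta+(1-\theta)f(x),\qquad x\in[0,1],
\end{equation}
where neither the proportion $\theta$ nor the density $f$ is known. The target is the value of $f$ at a point $x_0$. Our goal is to find out which oracle inequalities can hold for this problem, when the competitors are kernel estimators and each of them is judged by its bias near $x_0$.

Model \eqref{model} describes $p$-values in multiple testing: $\theta$ is the proportion of true null hypotheses and $f$ is the density under the alternatives, see Storey \cite{Storey}. Weighted kernel estimators of $f$ were introduced by Robin \etal\ \cite{Robin}, and Nguyen and Matias \cite{NM} obtained rates for a known smoothness. Chagny \etal\ \cite{CCHR} select the bandwidth in a collection $\Hn$ by the method of Goldenshluger and Lepski (GL in the sequel) \cite{GL08,GL11}. For a kernel $K$ supported in $[-1,1]$, their Theorem 1 bounds the quadratic risk at $x_0$ by a constant times
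\begin{equation}\label{eq:source}
\min_{h\in\Hn}\Big\{\sup_{t\in\mathcal V_n(x_0)}|K_h\star f(t)-f(t)|^2+\frac{\log n}{nh}\Big\},
\end{equation}
plus remainder terms due to preliminary estimators. The interval $\mathcal V_n(x_0)$ is the same for all $h$, and its radius is at least twice the largest bandwidth. For their choice of $\Hn$ this radius is $2/\log n$, whereas $h$ can be as small as $n^{-1/2}$. An estimator is thus charged for irregularities of $f$ located polynomially many bandwidths away from $x_0$. One would like to replace $\mathcal V_n(x_0)$ by $[x_0-Rh,x_0+Rh]$, with $R$ as small as possible.

The neighbourhood $\mathcal V_n(x_0)$ comes from Bertin \etal\ \cite{BLR}, who point out that it separates their oracle inequality for conditional densities from their lower bound for a fixed kernel estimator. It enters through the integrated bias of \cite{GL08}. Local risk bounds of another kind are classical. Lepski \etal\ \cite{LMS} use the largest bias at $x_0$ over all bandwidths below $h$, and Goldenshluger and Nemirovski \cite{GN} use the error of polynomial approximation on the window. These quantities can be large even when the estimator with bandwidth $h$ has no bias at all near $x_0$. The closest result to our question is due to Juditsky and Nemirovski \cite{JN}, in a Gaussian denoising model. They show that an unknown filter of \emph{given} width and small $\ell_2$-norm can be mimicked, up to a logarithm, if it is accurate on a window three times as wide. This suggests that a fixed $R$ might be enough in \eqref{eq:source}. Lower bounds for pointwise adaptation go back to Lepski \cite{Lepski90} and Brown and Low \cite{BL}, and Cai and Low \cite{CL} express them through a modulus of continuity between classes. We know of no earlier lower bound on the size of the neighbourhood.

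In the present work, it is proved that a fixed $R$ is never enough. For every bounded compactly supported kernel, the best factor in the localised inequality tends to infinity (Theorem \ref{th:all}). For the usual kernels, its exact order is obtained in Theorem \ref{th:exact}. Take the triangular kernel, which is the one implemented in \cite{CCHR}. Up to logarithms, the factor is $n^{1/5}$ for $0<R\le1$, $n^{1/9}$ for $1<R\le2$, $n^{1/13}$ for $2<R\le3$, and so on. It becomes bounded when $R$ crosses $\log n/(4\log\log n)$, see Corollary \ref{cor:threshold}. If a common neighbourhood is kept, the radius used in \cite{CCHR} can be halved at no cost, but any smaller fixed positive fraction of it costs $n^{1/5}$, again up to logarithms.

The lower bounds hold for all estimators, even when $\theta$ is known. They rest on solutions of $K\star u=u$, which are mean-periodic functions in the sense of Schwartz \cite{Schwartz}. Such a solution can have a narrow peak at the origin, and the kernel estimator still recovers the peak without bias. We determine how high the peak can be. The matching upper bounds require a modification of the GL rule, in which two distant bandwidths are compared through a kernel of high order.

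Section \ref{sec:estimation} defines the estimators and the oracle factors, and lists the assumptions. The selection rule and its oracle inequalities are in Section \ref{sec:adaptation}. Lower bounds and optimal factors are given in Section \ref{sec:lower}. All proofs are gathered in Section \ref{sec:proofs}.

\section{Collection of kernel estimators and oracle factors}\label{sec:estimation}

\subsection{Construction of the estimators}

Three numbers $\delta\in(0,1/2)$, $x_0\in(0,1-\delta)$ and $M>1/(1-\delta)$ are fixed and known. Let $\mathcal F$ be the set of continuous densities on $[0,1]$ which are bounded by $M$ and vanish on $[1-\delta,1]$. The last condition is the identifiability assumption of \cite{CCHR}. The functions $f$ and $g$ are extended continuously to $\R$, by constants. As in Corollary 1 of \cite{CCHR}, we take
\[
\Hn=\{1/i:\ i\in\mathbb N,\ \log n\le i\le\sqrt n\},\qquad\text{and we set}\qquad \hb=\max\Hn=\frac1{\lceil\log n\rceil},\quad N=n\hb .
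\]
(A further data-dependent restriction on $\Hn$ is imposed there. It is void for large $n$ if the preliminary estimator of $g$ stays away from $0$.)

For a bounded function $\varphi$ supported in $[-2\hb,2\hb]$, let $\hat g[\varphi]=n^{-1}\sum_{i=1}^n\varphi(x_0-X_i)$. For $n$ large, its expectation is $\varphi\star g(x_0)$. With $K_h=K(\cdot/h)/h$, define
\[
\hat f_h(x_0)=\frac{\hat g[K_h]-\tilde\theta_n}{1-\tilde\theta_n},\qquad
\tilde\theta_n=\min\Big\{1-\delta,\ \frac{\#\{i:X_i\ge1-\delta\}}{n\delta}\Big\}.
\]
Here $\tilde\theta_n$ is the truncated estimator of \cite{Storey}. If $f\in\mathcal F$ and $\theta\le1-\delta$, then $\E[(\tilde\theta_n-\theta)^2]\le1/(n\delta)$. For any real $y$,
\begin{equation}\label{eq:plugin}
\frac{y-\tilde\theta_n}{1-\tilde\theta_n}-f(x_0)=\frac{y-g(x_0)+(\tilde\theta_n-\theta)(f(x_0)-1)}{1-\tilde\theta_n}.
\end{equation}
Hence the risk of $\hat f_h(x_0)$ is at most a constant times $|K_h\star f(x_0)-f(x_0)|^2+1/(nh)$.

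\subsection{Assumptions and oracle factors}

The first two assumptions below are in force throughout. The last two describe two different families of kernels.
\begin{itemize}
\item[\bf(A1)] $f\in\mathcal F$ and $\theta\in[\delta,1-\delta]$.
\item[\bf(A2)] $K$ is bounded, measurable, supported in $[-1,1]$, and $\int K=1$.
\item[\bf(A3)] For some integer $s\ge1$, the distributional derivative $K^{(s)}$ is a finite signed measure $\mu$, with $\mu(\{-1\})\ne0$ and $\mu(\{1\})\neq0$.
\item[\bf(A4)] $K$ is infinitely differentiable on $\R$, and there are $\sigma>1$ and $D\ge1$ such that $\|K^{(k)}\|_1\le(Dk^\sigma)^k$ for all $k\ge1$.
\end{itemize}
Assumption {\bf(A2)} is the standing assumption of \cite{CCHR}, with the support normalised. Assumption {\bf(A3)} holds with $s=1$ for the rectangular kernel, $s=2$ for the triangular and Epanechnikov kernels, and $s=3$ for the biweight kernel. It holds for every even kernel which is polynomial on $[-1,1]$, whatever its order. The Gevrey condition {\bf(A4)} can be met for each $\sigma>1$: take the infinite convolution of the uniform densities on $[-ci^{-\sigma},ci^{-\sigma}]$, $i\ge1$, with $c\sum_i i^{-\sigma}=1$.

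For $x\ge0$, let $B_f(h,x)=\sup_{|t-x_0|\le x}|K_h\star f(t)-f(t)|$. To a radius function $r:\Hn\to[0,\infty)$ we associate the oracle risk and the \emph{oracle factor}
\[
\mathcal O_n(f,r)=\min_{h\in\Hn}\Big\{B_f(h,r(h))^2+\frac{\log n}{nh}\Big\},\qquad
\mathcal C_n[r]=\inf_{\tilde f}\ \sup_{\theta,f}\ \frac{\E[(\tilde f-f(x_0))^2]}{\mathcal O_n(f,r)}.
\]
The infimum is over all estimators and the supremum is over {\bf(A1)}. The factor $\mathcal C_n[r]$ is nonincreasing in $r$. We write $\Ccom(\rho)$ for the common neighbourhood $r(h)=\rho\hb$, and $\Cloc(R)$ for the local neighbourhoods $r(h)=Rh$. Up to rounding, \eqref{eq:source} corresponds to $\rho=2$.

No remainder term is allowed in this definition. The inequality of \cite{CCHR} contains the risk of an estimator of $\theta$ and the sup-norm risk on $\mathcal V_n(x_0)$ of a preliminary estimator of $g$. By \eqref{eq:plugin}, these two terms alone bound the risk of a plug-in estimator, so the choice of the neighbourhood only matters once they are removed. Theorem \ref{th:upper}(i) shows that they can be removed.

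In the sequel, $c$ and $C$ are positive constants which may change from line to line. Unless otherwise stated, they depend only on $K,\delta,M,x_0$, and so does the meaning of ``$n$ large''. We write $a_n\asymp b_n$ if $ca_n\le b_n\le Ca_n$ for $n$ large.

\section{Adaptive pointwise estimation with a local bias term}\label{sec:adaptation}

Let $\Gamma\ge1$ and $v(h)=\Gamma\log n/(nh)$. Suppose that a comparison kernel $L_{h,h'}=L_{h',h}$, supported in $[-2\hb,2\hb]$, is given for each pair of bandwidths, with $L_{h,h}=K_h$. For a constant $\kappa\ge1$, set
\begin{equation}\label{eq:rule}
A(h)=\max_{h'\in\Hn}\Big\{\big|\hat g[L_{h,h'}]-\hat g[K_h]\big|-\kappa\sqrt{v(h\wedge h')}\Big\}_+,\qquad
\hat h\in\argmin_{h\in\Hn}\big\{A(h)+\sqrt{v(h)}\big\},
\end{equation}
and $\hat f(x_0)=\hat f_{\hat h}(x_0)$. The usual GL statistics are obtained with
\begin{equation}\label{eq:GL}
L_{h,h'}=K_h+K_{h'}-K_h\star K_{h'}.
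\end{equation}
The next result isolates what is needed from the comparison kernels. Let $\dy h$ be the integer power of $2$ such that $h\le\dy h<2h$. For $h'<h$, define the integer $j=j(h,h')\ge0$ by $2^j=\dy h/\dy{h'}$, so that
\begin{equation}\label{eq:j}
2^{j-1}<h/h'<2^{j+1}.
\end{equation}

\begin{proposition}\label{prop:selection}
Let $r$ be a radius function and $b(h)=B_f(h,r(h))$. Assume that $\Gamma\log n\le\sqrt n$, and that for some $C_0\ge1$ the following holds for all $h'<h$ in $\Hn$.
\begin{itemize}
\item[(a)] For all $(\theta,f)$, \ $|L_{h,h'}\star g(x_0)-g(x_0)|\le C_0\min\{b(h),b(h')\}+C_0\sqrt{v(h')}$.
\item[(b)] $L_{h,h'}=L'+L''$, where both terms are supported in $[-2\hb,2\hb]$, $L''$ depends on $(h,h')$ only through $(\dy h,\dy{h'})$, and
\[
\|L'\|_1\le C_0,\qquad\|L''\|_1\le C_0,\qquad \|L'\|_\infty\le\frac{C_0}{h'},\qquad\|L''\|_\infty\le\frac{C_0\Gamma\log n}{(j+1)h'}.
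\]
\end{itemize}
Then there are $\kappa$ and $C$, depending only on $C_0,K,\delta,M$, such that for $n$ large and all $(\theta,f)$,
\begin{equation}\label{eq:oracle}
\E\big[(\hat f(x_0)-f(x_0))^2\big]\le C\min_{h\in\Hn}\Big\{B_f(h,r(h))^2+\Gamma\,\frac{\log n}{nh}\Big\}.
\end{equation}
\end{proposition}

The term $L''$ is controlled at a confidence level which depends on the ratio of the bandwidths rather than on $n$. Thresholds based on a ratio of variances are used in \cite{LMS,GL08}.

For the kernel \eqref{eq:GL}, the bound by $b(h')$ in (a) is available when $h\le r(h')$. With local neighbourhoods this excludes distant bandwidths. For them, $K_h$ is replaced in \eqref{eq:GL} by one of the following kernels, with a support short enough to fit in the neighbourhood attached to $h'$. Their $L^1$-norm does not grow with their order.

\begin{lemma}\label{lem:W}
For every integer $k\ge1$ and every $a>0$, there is a function $W_{k,a}$ supported in $[-a,a]$, with $\|W_{k,a}\|_1\le3$ and $\|W_{k,a}\|_\infty\le3k/a$, such that for $1\le i\le k$, $t\in\R$ and $u\in C^i([t-a,t+a])$,
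\[
|W_{k,a}\star u(t)-u(t)|\le4\,(2a/k)^i\sup_{[t-a,t+a]}|u^{(i)}|.
\]
\end{lemma}

\begin{theorem}\label{th:upper}
In each of the following cases, the comparison kernels and $\kappa$ can be chosen so that \eqref{eq:oracle} holds for $n$ large and all $(\theta,f)$. In particular $\mathcal C_n[r]\le C\Gamma$.
\begin{itemize}
\item[(i)] $r(h)=\hb$ and $\Gamma=1$.
\item[(ii)] Assumption {\bf(A3)} holds, $r(h)=Rh$ with $R>0$, $m=\lceil R\rceil$, $\varepsilon=R-m+1$, and
\[
\Gamma=1+\frac{\log(m+1)}{m}\,\frac{N^{1/(2sm+1)}}{\log n}.
\]
\item[(iii)] Assumption {\bf(A4)} holds, $r(h)=Rh$ with $R\ge\varepsilon$ for some $\varepsilon\in(0,1]$, $m=\lceil R\rceil$, and
\[
\Gamma=1+\frac{\log(m+1)}{m}\,(\log n)^{\sigma-1}.
\]
\end{itemize}
In (ii) and (iii), the constants and the meaning of ``$n$ large'' depend on $R$ only through $\varepsilon$.
\end{theorem}

Part (i) follows from the usual GL argument. It gives \eqref{eq:source} with half the radius, without remainder term and without a second sample. In (ii) and (iii), the price $\Gamma$ of localisation multiplies only the variance term, and $R$ may depend on $n$.

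\section{Lower bounds and optimal oracle factors}\label{sec:lower}

\subsection{Reduction to an extremal problem}

Let $\mathcal E(R)$ be the space of real continuous functions $u$ on $[-R-1,R+1]$ such that $K\star u=u$ on $[-R,R]$. For $w\in(0,1)$ and $t>0$, define
\[
\Omega_N(R,w,t)=\sup\Big\{Nu(0)^2:\ u\in\mathcal E(R),\ \|u\|_\infty\le1,\ N\int_{-w}^wu^2\le t\Big\}.
\]
A function $u\in\mathcal E(R)$, rescaled by $\hb$, gives a density for which the largest bandwidth has no bias near $x_0$. Erasing the central part of $u$ gives a second density, for which a smaller bandwidth has no bias near $x_0$. The integral constraint makes the two hard to distinguish. Thus $\Omega_N$ plays the role of the modulus of \cite{CL}, and the argument of \cite{BL} yields the following bound.

\begin{proposition}\label{prop:lower}
Let $0\le R\le\log n/\log\log n$, $w\in(0,1)$, and let $Q\ge2$ be an integer such that $h'=\hb/Q\in\Hn$. Let $r$ satisfy $r(\hb)\le R\hb$ and $r(h')+h'<w\hb$. Then, for $n$ large,
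\[
\mathcal C_n[r]\ge c\max\Big\{1,\ \frac{\Omega_N(R,w,\log(eQ))}{Q\log n}\Big\},
\]
uniformly in $R,w,Q,r$. This remains true if $\theta\in[\delta,1-\delta]$ is fixed and known.
\end{proposition}

\subsection{Mean-periodic functions with a narrow peak}

For the triangular kernel, $K\star u=u$ implies $u''(x)=u(x+1)-2u(x)+u(x-1)$. A peak of height $1$ and width $\eta$ at the origin then produces echoes of height about $\eta^{-2l}$ at distance $l$. Only the first $\lceil R\rceil$ echoes on each side are forced by the equation on $[-R,R]$. This is the origin of the exponent in the next lemma, whose proof adapts the method of steps for delay equations.

\begin{lemma}\label{lem:peak}
Assume {\bf(A3)}.
\begin{itemize}
\item[(i)] For $R\ge0$ and $w\in(0,1)$, there is $c=c(K,R,w)>0$ such that $\Omega_N(R,w,1)\ge cN^{1/(2s\lceil R\rceil+1)}$ for $N\ge1$.
\item[(ii)] There are $c,C>0$, depending only on $K$, such that for every integer $m\ge1$ with $N^{1/(2sm+1)}\ge Cm$,
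\[
\Omega_N\big(m-\tfrac12,\tfrac12,\log(m+1)\big)\ge c\log(m+1)\,N^{1/(2sm+1)}.
\]
\end{itemize}
\end{lemma}

This construction is not available for a general kernel. We then argue by duality, using the complex exponentials reproduced by $K$. Let $2\ell_K\in(0,2]$ be the length of the smallest interval containing $0$ and the support of the measure $K(x)dx$.

\begin{lemma}\label{lem:all}
For every $R\ge0$ and $w\in(0,\ell_K)$, \ $\Omega_N(R,w,1)/\log N\to\infty$ as $N\to\infty$.
\end{lemma}

\subsection{Optimal oracle factors}

The first result requires nothing more than {\bf(A2)} from the kernel.

\begin{theorem}\label{th:all}
For every fixed $R\ge0$, $\Cloc(R)\to\infty$ as $n\to\infty$. For every $\rho\ge1$, $\Ccom(\rho)=O(1)$. If $-1$ and $1$ belong to the support of $K(x)dx$, then $\Ccom(\rho)\to\infty$ for every fixed $\rho\in[0,1)$.
\end{theorem}

For the usual kernels, the upper and lower bounds match.

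\begin{theorem}\label{th:exact}
Assume {\bf(A3)}, and recall that $N=n/\lceil\log n\rceil$.
\begin{itemize}
\item[(i)] For fixed $R\ge0$ and $\rho\in(0,1)$, with constants which also depend on $R$ and $\rho$ respectively,
\[
\Cloc(R)\asymp\frac{N^{1/(2s\lceil R\rceil+1)}}{\log n},\qquad\Ccom(\rho)\asymp\frac{N^{1/(2s+1)}}{\log n}.
\]
\item[(ii)] Uniformly over the integers $1\le m\le\log n/\log\log n$,
\[
\Cloc\big(m-\tfrac12\big)\asymp1+\frac{\log(m+1)}{m}\,\frac{N^{1/(2sm+1)}}{\log n}.
\]
\end{itemize}
\end{theorem}

Since $\Cloc$ is monotone, the half-integers in (ii) are enough to locate the smallest admissible neighbourhoods.

\begin{corollary}\label{cor:threshold}
Assume {\bf(A3)}, fix $\alpha\in(0,1)$ and let
\[
R_n^*=\frac{\log n}{4s\log\log n}.
\]
If $R_n\ge(1+\alpha)R_n^*$, then $\Cloc(R_n)=O(1)$. If $0\le R_n\le(1-\alpha)R_n^*$, then $\Cloc(R_n)\to\infty$.
\end{corollary}

The threshold depends on the smoothness of the kernel at the ends of its support, and not on its number of vanishing moments. Smoother kernels localise better. Under {\bf(A4)}, Theorem \ref{th:upper}(iii) gives $\Cloc(R)=O((\log n)^{\sigma-1})$ for fixed $R>0$, and $\Cloc((\log n)^\beta)=O(1)$ for $\beta>\sigma-1$. As $\sigma$ can be arbitrarily close to $1$, the divergence in Theorem \ref{th:all} cannot be strengthened, for $R>0$, to a positive power of $\log n$ valid for all kernels.

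\begin{remark}
These are worst-case statements, and the least favourable densities depend on $n$. They do not contradict the convergence rates over H\"older classes obtained in \cite{CCHR}. The lower bounds are unchanged, up to constants, if $2n$ observations are available as in that paper: it suffices to reduce the amplitude $\tau$ in Section \ref{sec:proof-lower}.
\end{remark}

\section{Proofs}\label{sec:proofs}

We write $e_h=g-K_h\star g=(1-\theta)(f-K_h\star f)$. Note that $0\le g\le M$, and that $|e_h(t)|\le B_f(h,x)$ for $|t-x_0|\le x$. The Dirac mass at $x$ is denoted by $\dirac_x$.

\subsection{Proof of Proposition \ref{prop:selection}}

Fix $h\in\Hn$. By the symmetry of $L_{h,h'}$ and the definition \eqref{eq:rule},
\[
\big|\hat g[K_{\hat h}]-\hat g[K_h]\big|\le A(\hat h)+A(h)+2\kappa\Big(\sqrt{v(\hat h)}+\sqrt{v(h)}\Big)\le4\kappa\big(A(h)+\sqrt{v(h)}\big).
\]
Let $Z[\varphi]=\hat g[\varphi]-\E\,\hat g[\varphi]$. We have $|\hat g[K_h]-g(x_0)|\le b(h)+|Z[K_h]|$, with $\E[Z[K_h]^2]\le M\|K\|_2^2/(nh)\le Cv(h)$. Also $\E[(\tilde\theta_n-\theta)^2]\le Cv(h)$. In view of \eqref{eq:plugin}, it is enough to prove that
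\begin{equation}\label{eq:A}
\E[A(h)^2]\le C\big(b(h)^2+v(h)\big).
\end{equation}

Let $0<v\le1$ and $t\ge1$, and let $\varphi$ satisfy $\|\varphi\|_1\le C_0$ and $\|\varphi\|_\infty\le C_0nv/t$. The variance of $\varphi(x_0-X_1)$ is at most $MC_0^2nv/t$. By the Bernstein inequality, for $x\ge t$, with probability at least $1-2e^{-x}$,
\[
|Z[\varphi]|\le C_0\sqrt{2Mvx/t}+C_0vx/t\le C_1\sqrt v\,x/t,\qquad C_1=C_0(1+\sqrt{2M}).
\]
Taking $x=3t+z$ and integrating over $z\ge0$, we obtain
\begin{equation}\label{eq:bernstein}
\E\Big[\big(|Z[\varphi]|-3C_1\sqrt v\big)_+^2\Big]\le4C_1^2\,v\,e^{-3t}.
\end{equation}

Choose $\kappa=C_0+6C_1$. By (a) and (b), $A(h)\le(C_0+1)b(h)+|Z[K_h]|+D'+D''$, where
\[
D'=\max_{h'\ne h}\Big(|Z[L'_{h,h'}]|-3C_1\sqrt{v(h\wedge h')}\Big)_+
\]
and $D''$ is defined in the same way with $L''$. Here $h'$ may be on either side of $h$. All the values $v(h\wedge h')$ are at most $\Gamma\log n/\sqrt n\le1$.

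For $D'$, we apply \eqref{eq:bernstein} with $v=v(h\wedge h')$ and $t=\log n$, and sum over at most $\sqrt n$ bandwidths. This gives $\E[(D')^2]\le Cn^{-5/2}\le Cv(h)$.

For $D''$, we group the bandwidths $h'$ according to $\dy{h'}$. Within a group $L''$ does not change, so only the smallest threshold matters. Each value of $j$ corresponds to at most two groups, and $v(h\wedge h')\le2^{j+1}v(h)$ by \eqref{eq:j}. Hence \eqref{eq:bernstein} with $t=j+1$ gives
\[
\E[(D'')^2]\le8C_1^2\,v(h)\sum_{j\ge0}2^{j+1}e^{-3(j+1)}\le Cv(h).
\]
This proves \eqref{eq:A}. \qed

\subsection{Proof of Theorem \ref{th:upper}}

We check the conditions of Proposition \ref{prop:selection}. In the three cases, $\Gamma\log n\le\sqrt n$ for $n$ large, uniformly in $m$. Let $h'<h$. If $L=U+K_{h'}-U\star K_{h'}$ for some integrable $U$, and $e=g-U\star g$, then
\begin{equation}\label{eq:double}
g-L\star g=e_{h'}-U\star e_{h'}=e-K_{h'}\star e.
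\end{equation}

\paragraph{Proof of (i).} We use the kernel \eqref{eq:GL}, that is $U=K_h$. By \eqref{eq:double}, its bias at $x_0$ is at most
\[
(1+\|K\|_1)\min\{B_f(h',h),B_f(h,h')\}.
\]
So (a) holds whenever $h\le r(h')$ and $h'\le r(h)$, which is the case for $r\equiv\hb$. Condition (b) holds with $L''=0$.

\paragraph{Construction for (ii) and (iii).} From now on, constants may depend on $\varepsilon$. If $2^{j+1}\le R$, then $h\le Rh'$ and $h'\le Rh$, and we use \eqref{eq:GL} again. Otherwise $2^{j+1}\ge m$. Since $\log(1+x)/x$ decreases, this implies
\begin{equation}\label{eq:jm}
(j+1)2^{-j}\le3\log(m+1)/m.
\end{equation}
Call such a pair \emph{distant} if $2^j\ge4/\varepsilon$, and \emph{close} otherwise. A distant pair has $h'\le\varepsilon h/2$, and a close pair has $\dy h\le8h'/\varepsilon$. We shall choose $W=W_{k,a}$, depending on the pair only through $(\dy h,\dy{h'})$, with $a\le\min(h,Rh')$, such that
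\begin{equation}\label{eq:transfer}
\sup_{|t-x_0|\le\varepsilon\lambda/2}|W\star g(t)-g(t)|\le8b(\lambda)+C\sqrt{v(h')}
\end{equation}
for $\lambda=h$, and also for $\lambda=h'$ if the pair is close. We then set
\[
L_{h,h'}=\begin{cases}W&\text{for a close pair,}\\ W+K_{h'}-W\star K_{h'}&\text{for a distant pair.}\end{cases}
\]
For a close pair, (a) follows at once from \eqref{eq:transfer}. For a distant pair, the first equality in \eqref{eq:double} bounds the bias by $4b(h')$, because $a\le Rh'$. The second one bounds it by $(1+\|K\|_1)(8b(h)+C\sqrt{v(h')})$, because $h'\le\varepsilon h/2$. So (a) holds again.

The function $K_{h'}-W\star K_{h'}$ satisfies the bounds required from $L'$. For (b), it is thus enough that $W$ satisfies the sup-norm bound required from $L'$ or the one required from $L''$, the alternative being determined by $(\dy h,\dy{h'})$. It remains to choose $k$ and $a$.

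\paragraph{Proof of (ii).} Let $D=\max\{1,|\mu|(\R)\}$ and
\[
k=sm,\qquad\eta=N^{-1/(2k+1)},\qquad a=\frac{\varepsilon^2}{32D}\min\big\{m\dy{h'},\ \dy h,\ k\eta\dy h\big\}.
\]
Since $\varepsilon m\le R$, we have $a\le\min(h,Rh')$. For each value of $\lambda$ required in \eqref{eq:transfer},
\begin{equation}\label{eq:a}
a\le\frac{\varepsilon\lambda}{4D}\min(1,k\eta).
\end{equation}
By \eqref{eq:j}, \eqref{eq:jm} and the definition of $\Gamma$,
\begin{equation}\label{eq:eta}
\frac1{\eta h}\le\frac{2}{2^j\eta h'}\le\frac{6\Gamma\log n}{(j+1)h'}.
\end{equation}
We use the telescopic decomposition
\[
g=e_\lambda+\sum_{l=1}^{m-1}K_\lambda^{\star l}\star e_\lambda+K_\lambda^{\star m}\star g
\]
on the interval $I=[x_0-\varepsilon\lambda,x_0+\varepsilon\lambda]$. Since $\varepsilon+m-1=R$, it involves $e_\lambda$ only within distance $R\lambda$ of $x_0$, where $|e_\lambda|\le b(\lambda)$. By {\bf(A3)}, $K_\lambda^{\star l}\star e_\lambda$ has a continuous derivative of order $sl$, bounded on $I$ by $(D/\lambda)^{sl}b(\lambda)$. Likewise the last term has a continuous derivative of order $k$, bounded by $(D/\lambda)^kM$.

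Let $q=2Da/(k\lambda)$, so that $q\le\min(1/2,\eta)$ by \eqref{eq:a}. For $|t-x_0|\le\varepsilon\lambda/2$ we have $[t-a,t+a]\subset I$, and Lemma \ref{lem:W} applied to each term gives
\[
|W\star g(t)-g(t)|\le4b(\lambda)\sum_{l=0}^{m-1}q^{sl}+4Mq^k\le8b(\lambda)+4M\eta^k.
\]
By \eqref{eq:eta}, $\eta^{2k}=1/(N\eta)\le1/(n\eta h)\le6v(h')$. This proves \eqref{eq:transfer}.

Finally, $\|W\|_\infty\le3k/a$. If the minimum defining $a$ is attained by one of its first two terms, this is at most $C/h'$, because $\dy h=2^j\dy{h'}\ge mh'/2$. Otherwise it is at most $C/(\eta h)$, and \eqref{eq:eta} gives the bound required from $L''$.

\paragraph{Proof of (iii).} Let $D$ be as in {\bf(A4)}, let $p=\lceil\log n\rceil$, and set
\[
a=\frac{\varepsilon^2}{64D}\min\big\{m\dy{h'},\ p^{1-\sigma}\dy h\big\},\qquad
k=\begin{cases}p&\text{if }2^j\le(mp^\sigma)^2,\\ \lceil2\log_2(n)/j\rceil&\text{otherwise.}\end{cases}
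\]
For $n$ large, $k\le p$, and close pairs fall in the first case. Since $\varepsilon m\le2R$, we have $a\le\min(h,Rh')$. For each required $\lambda$, we have $a\le\varepsilon p^{1-\sigma}\lambda/(8D)$. Writing $g=e_\lambda+K_\lambda\star g$, and using {\bf(A4)} and Lemma \ref{lem:W}, we bound the left-hand side of \eqref{eq:transfer} by
\[
4b(\lambda)+4Mq^k,\qquad q=2Dk^{\sigma-1}a/\lambda.
\]
In the first case $q\le1/4$. In the second case $\lambda=h$ and $q\le mp^{\sigma-1}2^{-j}\le2^{-j/2}$. In both cases $q^k\le1/n$, which proves \eqref{eq:transfer}.

We take $L''=W$. We have
\[
(j+1)h'\|W\|_\infty\le Ck(j+1)\max\{1/m,\ p^{\sigma-1}2^{-j}\}.
\]
In the first case, $j+1\le C(\log(m+1)+\log p)\le C\log(m+1)p^{\sigma-1}$. Together with \eqref{eq:jm}, this bounds the right-hand side by $C\Gamma\log n$. In the second case, the maximum is at most $1$, and $k(j+1)\le C\log n$ because $2^j\le2\sqrt n$. Hence (b) holds. \qed

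\subsection{Proof of Proposition \ref{prop:lower}}\label{sec:proof-lower}

Fix $\theta\in[\delta,1-\delta]$. Let $\tilde f$ be an estimator whose risk is at most $S\,\mathcal O_n(f,r)$ for all $f\in\mathcal F$. We have to bound $S$ from below.

Let $f_1,f_2\in\mathcal F$ satisfy $n\|f_1-f_2\|_2^2\le\delta t$. The corresponding mixture densities $g_1,g_2$ are at least $\delta$. Hence the likelihood ratio of the sample has second moment $(1+\int_0^1(g_2-g_1)^2/g_1)^n\le e^t$ under $g_1$. Denoting by $\E_2$ the expectation under $g_2$, the Cauchy--Schwarz inequality gives
\begin{align}
|f_1(x_0)-f_2(x_0)|&\le\E_2|\tilde f-f_1(x_0)|+\E_2|\tilde f-f_2(x_0)|\notag\\
&\le\sqrt{e^tS\,\mathcal O_n(f_1,r)}+\sqrt{S\,\mathcal O_n(f_2,r)}.\label{eq:twopoint}
\end{align}
Since $M>1/(1-\delta)$, there are $d>0$ and $f_0\in\mathcal F$ such that $f_0$ is equal to a constant in $(0,M)$ on $[x_0-2d,x_0+2d]\subset(0,1-\delta)$. For $n$ large, $(R+2)\hb\le d$.

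We first show that $S\ge c$. Let $\varphi$ be continuous and supported in $[-1,1]$, with $\varphi(0)=\|\varphi\|_\infty=1$ and $\int\varphi=0$. Take $f_1=f_0$ and $f_2=f_0+\Delta\varphi(n(\cdot-x_0))$, with $\Delta^2=\log n/N$. For $n$ large, $f_2\in\mathcal F$ and $n\|f_1-f_2\|_2^2\le2\Delta^2\le\delta$. The choice $h=\hb$ shows that both oracle risks are at most $C\Delta^2$. So \eqref{eq:twopoint} with $t=1$ gives $S\ge c$.

Now let $t=\log(eQ)$, and let $u$ satisfy the constraints defining $\Omega_N(R,w,t)$. Extend it to a continuous function $u_1$, bounded by $1$ and supported in $[-R-2,R+2]$. Let $\chi:\R\to[0,1]$ be continuous, equal to $1$ for $|x|\le(r(h')+h')/\hb$ and to $0$ for $|x|\ge w$. Set $u_2=(1-\chi)u_1$. Let $\phi$ be a fixed continuous density supported in $[x_0+d,x_0+2d]$, and define
\[
f_i(x)=f_0(x)+\tau u_i\Big(\frac{x-x_0}{\hb}\Big)-\tau\hb\Big(\int u_i\Big)\phi(x),\qquad i=1,2.
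\]
Since $|\hb\int u_i|\le2d$, both functions belong to $\mathcal F$ if $\tau>0$ is a small enough constant. Moreover,
\[
n\|f_1-f_2\|_2^2\le\tau^2\big(1+2\hb\|\phi\|_2^2\big)N\int_{-w}^wu^2\le\delta t,
\]
after reducing $\tau$ if necessary.

As $u\in\mathcal E(R)$ and $\int K=1$, we have $B_{f_1}(\hb,R\hb)=0$, so that $\mathcal O_n(f_1,r)\le\log n/N$. The density $f_2$ is constant within distance $r(h')+h'$ of $x_0$. Hence $B_{f_2}(h',r(h'))=0$ and $\mathcal O_n(f_2,r)\le Q\log n/N$. Inequality \eqref{eq:twopoint} becomes
\[
\tau|u(0)|\le(\sqrt e+1)\sqrt{SQ\log n/N}.
\]
Taking the supremum over $u$ ends the proof. \qed

\subsection{Proofs of Theorems \ref{th:all} and \ref{th:exact} and of Corollary \ref{cor:threshold}}

Every integer $Q$ used below is $O(\log n)$, so that $\hb/Q\in\Hn$ for $n$ large. Note also that $\Omega_N(R,w,t)$ is nondecreasing in $t$, and that $\log N\sim\log n$.

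Let $R\geq0$ and $w\in(0,1)$ be fixed. Proposition \ref{prop:lower} applies to $r(h)=Rh$ with a fixed $Q>(R+1)/w$. If $\rho<w$, it also applies to $r\equiv\rho\hb$, with $R=\rho$ and a fixed $Q>1/(w-\rho)$. Hence, with constants which may depend on $R,\rho,w$,
\begin{equation}\label{eq:fixed}
\Cloc(R)\ge c\,\frac{\Omega_N(R,w,1)}{\log n},\qquad\Ccom(\rho)\ge c\,\frac{\Omega_N(\rho,w,1)}{\log n}.
\end{equation}

\paragraph{Theorem \ref{th:all}.} The two divergence statements follow from \eqref{eq:fixed} and Lemma \ref{lem:all}. We take $w=\ell_K/2$ for the first one. For the second one $\ell_K=1$, and we take $w\in(\rho,1)$. The bound for $\rho\ge1$ follows from Theorem \ref{th:upper}(i) and monotonicity. \qed

\paragraph{Theorem \ref{th:exact}.} The lower bounds in (i) follow from \eqref{eq:fixed} and Lemma \ref{lem:peak}(i). For $R>0$, the upper bound on $\Cloc(R)$ is Theorem \ref{th:upper}(ii). For $R=0$, the estimator $\tilde f=0$ gives $\Cloc(0)\le M^2N/\log n$. Finally $\Ccom(\rho)\le\Cloc(\rho)$, and $\lceil\rho\rceil=1$.

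The upper bound in (ii) is Theorem \ref{th:upper}(ii) with $\varepsilon=1/2$. For the lower bound, apply Proposition \ref{prop:lower} with $R=m-1/2$, $w=1/2$ and $Q=2m+3$. If $N^{1/(2sm+1)}\ge Cm$, Lemma \ref{lem:peak}(ii) gives the result, since $\log(m+1)\le\log(eQ)$. Otherwise the announced order is bounded, and the inequality $\mathcal C_n[r]\ge c$ is sufficient. \qed

\paragraph{Corollary \ref{cor:threshold}.} Let $m_n\sim\beta R_n^*$ be integers, with $\beta\in(0,2)$ fixed. Theorem \ref{th:exact}(ii) applies for $n$ large, and
\[
\frac{\log(m_n+1)}{m_n}\,\frac{N^{1/(2sm_n+1)}}{\log n}=(\log n)^{2/\beta-2+o(1)}.
\]
This tends to $0$ if $\beta>1$ and to infinity if $\beta<1$. Take $m_n=\lfloor(1+\alpha)R_n^*\rfloor$ in the first case and $m_n=\lceil(1-\alpha)R_n^*\rceil+1$ in the second, and use monotonicity. \qed

\subsection{Proofs of technical intermediate results}

\subsubsection{Proof of Lemma \ref{lem:W}}

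By translation and dilation, we may assume that $t=0$ and $a=1$. Let $F_q(x)=\sum_{|l|<q}(1-|l|/q)e^{\mathrm ilx}$ be the Fej\'er kernel. With $d=2k+1$, let $V=2F_{2d}-F_d$ be the de la Vall\'ee Poussin kernel. Its Fourier coefficients are nonnegative, and equal to $1$ up to order $d$. Moreover $|V|\le V(0)=3d$, and the mean of $|V|$ over a period is at most $3$.

If $P$ is a polynomial of degree at most $2k$, then $P(\sin x)\cos x$ is a trigonometric polynomial of degree at most $d$. Therefore
\[
P(0)=\frac1{2\pi}\int_{-\pi/2}^{3\pi/2}P(\sin x)\cos x\,V(x)dx=\int_{-1}^1P(y)W(y)dy,\qquad
W(y)=\frac{V(\arcsin y)-V(\pi-\arcsin y)}{2\pi}.
\]
The function $W$, extended by $0$, is even, with $\|W\|_1\le3$ and $\|W\|_\infty\le3d/\pi\le3k$. It follows that $|W\star u(0)-u(0)|\le4\inf_P\sup_{[-1,1]}|u-P|$.

Jackson's theorem \cite[Chapter 4, Section 6]{Cheney} states that, for $q\ge i$, any $u\in C^i([-1,1])$ is within uniform distance
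\[
\frac{(\pi/2)^i\,\|u^{(i)}\|_\infty}{(q+1)q\cdots(q-i+2)}
\]
of a polynomial of degree at most $q$. For $q=2k$ and $i\le k$, this is at most $(2/k)^i\|u^{(i)}\|_\infty$. \qed

\subsubsection{Proof of Lemma \ref{lem:peak}}

We first show how to extend a given peak to a solution of $K\star u=u$. Let $m=\lceil R\rceil$ and $k=sm$.

By {\bf(A3)}, $\mu=c_0\,\dirac_{-1}\star(\dirac_0-\nu)$, where $c_0\ne0$ and $\nu$ is a finite measure carried by $(0,2]$. By dominated convergence, there is $\lambda>0$ such that $\int e^{-\lambda x}d|\nu|(x)\le1/2$. This weighted norm is submultiplicative for convolution. Hence
\[
\mu_+=c_0^{-1}\,\dirac_1\star\sum_{i\ge0}\nu^{\star i}
\]
is a locally finite measure carried by $[1,\infty)$, with $\mu\star\mu_+=\dirac_0$ and $|\mu_+^{\star l}|([0,y])\le C^le^{\lambda y}$. In the same way, the atom at $1$ provides an inverse $\mu_-$ of $\mu$, carried by $(-\infty,-1]$, with the symmetric bound.

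Let $z=1-w$ and $\psi\in C^\infty(\R)$. Suppose that
\begin{equation}\label{eq:split}
\psi-K\star\psi=\varphi_++\varphi_-,
\end{equation}
where $\varphi_\pm\in C^\infty(\R)$, $\varphi_+=0$ on $(-\infty,-z]$ and $\varphi_-=0$ on $[z,\infty)$. Define
\[
u=\psi+\sum_{l\ge1}\mu_+^{\star l}\star\varphi_+^{(sl)}+\sum_{l\ge1}\mu_-^{\star l}\star\varphi_-^{(sl)}.
\]
The terms of index $l$ vanish on $[-l+z,l-z]$. So the sums are locally finite, and $u=\psi$ on $[-w,w]$. Since $K^{(s)}=\mu$,
\[
K\star\mu_\pm^{\star l}\star\varphi_\pm^{(sl)}=\mu_\pm^{\star(l-1)}\star\varphi_\pm^{(s(l-1))}.
\]
Summing over $l$ and using \eqref{eq:split}, we get $K\star u=u$ on $\R$.

On $[-R-1,R+1]$, only the indices $l\le m+1$ contribute, and only through the restrictions of $\mu_\pm^{\star l}$ to $[-m-2,m+2]$. Therefore, with $C$ depending only on $K$,
\begin{equation}\label{eq:growth}
\sup_{[-R-1,R+1]}|u|\le\|\psi\|_\infty+C^{m+1}\sum_{l=1}^{m+1}\Big(\sup_{x\le R+1-l}|\varphi_+^{(sl)}(x)|+\sup_{x\ge l-R-1}|\varphi_-^{(sl)}(x)|\Big).
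\end{equation}
Below, $\omega:\R\to[0,1]$ is a $C^\infty$ function, equal to $0$ on $(-\infty,-z]$ and to $1$ on $[z,\infty)$.

\paragraph{Proof of (i).} Here $\omega$ is fixed, and the constants depend on $K,R,w$. Let $\psi_0:\R\to[0,1]$ be a $C^\infty$ function, supported in $[-1,1]$ and equal to $1$ near $0$. Let $\eta=N^{-1/(2k+1)}$, $\psi=\psi_0(\cdot/\eta)$, and
\[
\varphi_+=\omega\,(1-K\star\psi)+(\psi-1)\id_{(0,\infty)},\qquad
\varphi_-=(1-\omega)(1-K\star\psi)+(\psi-1)\id_{(-\infty,0)}.
\]
These functions are smooth, because $\psi=1$ near $0$. They satisfy \eqref{eq:split} and the support conditions. Their derivatives of order $sl\le k$ are bounded by $C\eta^{-k}$.

In \eqref{eq:growth}, the index $l=m+1$ involves $\varphi_+$ only on $(-\infty,0]$, where $\varphi_+=\omega(1-K\star\psi)$. For $i\ge s$ we have $(K\star\psi)^{(i)}=\mu\star\psi^{(i-s)}=O(\eta^{s-i})$. For $i<s$, this derivative is $O(1)$, since $K^{(i)}$ is a bounded function. Thus $|\varphi_+^{(k+s)}|\le C\eta^{-k}$ on $(-\infty,0]$, and the same bound holds for $\varphi_-$ on $[0,\infty)$.

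It follows that $|u|\le C_1\eta^{-k}$ on $[-R-1,R+1]$, for some $C_1\ge2$. The function $\tilde u=\eta^ku/C_1$ belongs to $\mathcal E(R)$, is bounded by $1$, and satisfies
\[
N\int_{-w}^w\tilde u^2\le\frac{2N\eta^{2k+1}}{C_1^2}\le1,\qquad N\tilde u(0)^2=\frac{N^{1/(2k+1)}}{C_1^2}.
\]

\paragraph{Proof of (ii).} Now $R=m-1/2$ and $w=z=1/2$, and the constants depend only on $K$. The term $l=m+1$ in \eqref{eq:growth} vanishes. Let $\omega$ be the convolution of $\id_{(0,\infty)}$ with $k$ uniform densities on $[-1/(4k),1/(4k)]$ and with a $C^\infty$ density supported in $[-1/4,1/4]$. Then $|\omega^{(i)}|\le(4k)^i$ for $i\le k$.

For $0<\eta\le1/k$, let $\psi(x)=\sin(x/\eta)/(x/\eta)$. It satisfies $\psi(0)=1$, $|\psi^{(i)}|\le\eta^{-i}$ and $\int\psi^2=\pi\eta$. Take $\varphi_+=\omega(\psi-K\star\psi)$ and $\varphi_-=(1-\omega)(\psi-K\star\psi)$. By the Leibniz formula, $|\varphi_\pm^{(i)}|\le(1+\|K\|_1)(5/\eta)^i$ for $i\le k$. So \eqref{eq:growth} gives $|u|\le(C_2/\eta)^k$ on $[-R-1,R+1]$, with $C_2\ge1$ independent of $m$ and $\eta$.

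Define $\eta$ by the equation $\pi N\eta\,(\eta/C_2)^{2k}=\log(m+1)$. Then $\eta\le2C_2N^{-1/(2k+1)}$, so that $\eta\le1/k$ as soon as $N^{1/(2k+1)}\ge2C_2sm$. The function $\tilde u=(\eta/C_2)^ku$ belongs to $\mathcal E(R)$, is bounded by $1$, and satisfies
\[
N\int_{-1/2}^{1/2}\tilde u^2\le\log(m+1),\qquad
N\tilde u(0)^2=\frac{\log(m+1)}{\pi\eta}\ge\frac{\log(m+1)}{2\pi C_2}\,N^{1/(2k+1)}.
\]
This ends the proof of Lemma \ref{lem:peak}. \qed

\subsubsection{Proof of Lemma \ref{lem:all}}

Suppose that $\Omega_N(R,w,1)\le T\log N$ for some $T>0$, along a sequence $N\to\infty$. Let $\tau=\sqrt{T\log N}$. By homogeneity,
\[
|u(0)|\le\tau\max\big\{\|u\|_{L^2[-w,w]},\ N^{-1/2}\|u\|_\infty\big\},\qquad u\in\mathcal E(R).
\]
We apply the Hahn--Banach theorem in $L^2[-w,w]\times C([-R-1,R+1])$. It provides a function $\Phi$ supported in $[-w,w]$ and a signed measure $\nu$ on $[-R-1,R+1]$ such that
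\begin{equation}\label{eq:dual}
u(0)=\int\Phi u+\int u\,d\nu\quad\text{for all }u\in\mathcal E(R),\qquad\|\Phi\|_2\le\tau,\qquad|\nu|(\R)\le\tau N^{-1/2}.
\end{equation}
We shall see that the first property forces the Fourier transform of $\Phi$ to be large on a long interval, which contradicts the second one. Consider the entire functions
\[
G(\zeta)=1-\int K(x)e^{-\mathrm i\zeta x}dx,\qquad
F(\zeta)=1-\int\Phi(x)e^{\mathrm i\zeta x}dx-\int e^{\mathrm i\zeta x}d\nu(x).
\]
The map $u\mapsto u-K\star u$ sends $e^{\mathrm i\zeta x}$ to $G(\zeta)e^{\mathrm i\zeta x}$. Let $\zeta$ be a zero of $G$ of multiplicity $p$. Differentiating in $\zeta$, we see that the real and imaginary parts of $x^le^{\mathrm i\zeta x}$ belong to $\mathcal E(R)$ for $l<p$. By \eqref{eq:dual}, $\zeta$ is a zero of $F$ of multiplicity at least $p$.

Let $y=\log N/(4(R+1))$. For $|\mathrm{Im}\,\zeta|\le y$ and $N$ large,
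\begin{equation}\label{eq:nu}
\Big|\int e^{\mathrm i\zeta x}d\nu(x)\Big|\le\tau N^{-1/4}\le\frac14,\qquad\text{and so}\qquad|F(\zeta)|\le(2+2\tau)e^{w|\mathrm{Im}\,\zeta|}.
\end{equation}
Let $\xi$ be real, with $F(\xi)\neq0$. Jensen's formula on the disc with centre $\xi$ and radius $y$ gives
\begin{equation}\label{eq:jensen}
\log|F(\xi)|\le\log(2+2\tau)+\frac{2wy}{\pi}-\sum_{\zeta:\,G(\zeta)=0}\log^+\frac{y}{|\zeta-\xi|},
\end{equation}
where the zeros are counted with multiplicity.

The function $G$ is the Fourier transform of the measure $\dirac_0-K(x)dx$, and the convex hull of the support of this measure has length $2\ell_K$. For such a function, the Cartwright--Levinson theorem \cite[Lecture 17]{Levin} states the following. For every $\alpha\in(0,\pi/2)$, as $x\to\infty$, the number of zeros of modulus at most $x$ is $\ell_Kx/\pi+o(x)$ in each of the two sectors $|\arg(\pm\zeta)|<\alpha$, and $o(x)$ outside them. Consequently, the measures $y^{-1}\sum_{G(\zeta)=0}\dirac_{\zeta/y}$ converge vaguely on $\mathbb C$ to $\ell_K/\pi$ times the Lebesgue measure of the real axis.

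Choose $P>0$ such that $\ell_K(1-e^{-P})>w$, and fix $q>0$. The functions $\zeta\mapsto\min\{P,\log^+(1/|\zeta-x|)\}$, for $x\in[-q,q]$, are equicontinuous and supported in a common compact set. Each of them has integral $2(1-e^{-P})$ on the real axis. Hence, uniformly in $|\xi|\le qy$, the sum in \eqref{eq:jensen} is at least
\[
\frac{2y}{\pi}\big(\ell_K(1-e^{-P})+o(1)\big).
\]
Since $\log(2+2\tau)=o(y)$, we conclude that $|F|\le1/4$ on $[-qy,qy]$ for $N$ large. By \eqref{eq:nu}, $|\int\Phi(x)e^{\mathrm i\xi x}dx|\ge1/2$ on this interval. The Plancherel formula then gives
\[
2\pi T\log N\ge2\pi\|\Phi\|_2^2\ge\frac{qy}2=\frac{q\log N}{8(R+1)}.
\]
This is false if $q>16\pi T(R+1)$, and the lemma follows. \qed

\end{document}
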